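# A Tight Iterated-Logarithm Limit on Distance-Based Diversity Objectives under Gaussian Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity objectives such as *intra-list distance (ILD)* and *dispersion* summarize a list by its pairwise distances, whereas the purpose of diversification is to offer an uncertain user one item that she likes. We determine how well the former can account for the latter. In our model, utilities are jointly Gaussian with mean zero, the distance between two items is the standard deviation of their utility difference, and a list is worth the expected utility of its best item.

Call an objective *pairwise* if, for each list size, it is a nondecreasing function of the sorted pairwise distances. We ask within what factor its optimal value over lists of at most $k$ items can track the optimal utility. The answer is $\Theta(\log^* k)$, where $\log^*$ is the iterated logarithm. This factor is attained by an explicit rank-weighted ILD, and no pairwise objective does better. By comparison, ILD loses $\Omega(\sqrt{\log k})$, while dispersion and Gaussian ILD lose $\Omega(\log\log k)$, the latter even if its bandwidth is tuned for each list. More generally, for monotone objectives that see only the joint distribution of distances among $r$ random items of the list, $2\le r\le k$, the best factor is $\Theta(1+\log^*k-\log^*r)$.

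## 1 Introduction

A recommender system diversifies its results because it does not know exactly what the user wants. If the listed items differ from each other, one of them is more likely to be a good match. In practice, this goal is replaced by an objective computed from distances between items. The standard choices are the average pairwise distance, or *intra-list distance (ILD)* [2, 3], and the minimum pairwise distance, or *dispersion* [4].

Ohsaka and Togashi [1] showed that both have drawbacks: ILD rewards clusters of duplicates, and dispersion ignores distant pairs. They proposed *Gaussian ILD (GILD)* as an interpolation, found that its adaptive version is also unsuitable for comparing lists, and left the design of a better evaluation measure for future work.

ILD, dispersion, and GILD at a fixed bandwidth share two properties:

1. They depend on a list only through its histogram of pairwise distances.
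2. They do not decrease when these distances increase.

In this study, we examine *all* objectives with these properties, and we compare them with the user's utility rather than with each other. Is there a best way to aggregate pairwise distances? How much is lost even by the best one? Would triples or larger groups of items help?

### 1.1 Our Contributions

We assume jointly Gaussian utilities and Euclidean distances that match their covariance (Section 3). When all means are zero, the expected utility of the best item in a list $S$ is its *Gaussian width* $W(S)$. The *gap* of an objective is the factor within which its optimal value approximates the optimal width, over lists of at most $k$ items and in the worst case over catalogs.

Our main result (Theorem 4.4) is that *the best gap of a monotone objective of the distance histogram is $\Theta(\log^*k)$*. We also determine the best gap for every higher order.

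| Monotone objectives based on | Gap |
|---|---|
| ILD | $\Omega(\sqrt{\log k})$ |
| dispersion | $\Omega(\log\log k)$ |
| GILD, with a bandwidth tuned for each list | $\Omega(\log\log k)$ |
| the histogram of pairwise distances (best possible) | $\Theta(\log^*k)$ |
| distances within random $r$-tuples (best possible) | $\Theta(1+\log^*k-\log^*r)$ |

To attain the pairwise bound, we design the *rank-weighted ILD (RILD)*, a fixed linear combination of the sorted distances (Section 5). It has three properties.

- For every list and arbitrary means, average relevance plus $\frac18\mathsf{RILD}$ is a lower bound on the user's utility (Theorem 5.1).
- Every list of at most $k$ items has a sublist on which the reverse inequality holds, with coefficient $O(\log^*k)$ in place of $\frac18$ and an additive error of the order of the diameter (Theorem 5.2).
- On every list, RILD plus the diameter is, up to a constant factor, the largest lower bound on the width that any monotone objective of the histogram can give (Theorem 5.3).

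Our results are theoretical, and we have not optimized the universal constants.

## 2 Related Work

**Defining Diversity Objectives.** Axiomatic studies list desirable properties and test objectives against them [5, 6, 7]. In particular, Mironov and Prokhorenkova [6] require monotonicity in the distances, as we do. Su et al. [8] give a taxonomy and a benchmark of existing measures. Our criterion is quantitative, and our lower bound covers a whole class of objectives.

**Utility of the Best Item.** Valuing a list by the expected utility of its best item is an established approach [9], and Peng et al. [10] use it to explain why diversity is beneficial. For independent utilities, Kleinberg and Raghu [11] ask how well scores of *single* candidates can substitute for this objective, and Mehta et al. [12] give an approximation scheme. We ask a question in the spirit of [11] for correlated utilities and statistics of pairs or $r$-tuples.

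**Suprema of Gaussian Processes.** Sudakov's inequality bounds $W(S)$ from below by a constant times $\mathsf{disp}(S)\sqrt{\ln|S|}$. It is classical that this bound, optimized over subsets of a $k$-point set, can lose a factor of order $\log\log k$; see [13] for the analogous fact about cover times. The majorizing measure theorem of Fernique and Talagrand [14, 15, 16] removes the loss. It shows that $W(T)$ is, up to constants,
$$\sup_\mu\ \mathbb E_{i\sim\mu}\int_0^\infty\sqrt{\ln\frac1{\mu(B(i,t))}}\,dt,$$
where $\mu$ ranges over distributions on $T$ and $B(i,t)$ is a ball. This expression uses a separate distance profile for each center $i$. A histogram retains only the average of $\mu(B(i,t))$ over $i$. For sets with a transitive symmetry group, this averaging loses nothing, by Fernique's theorem on stationary processes [14]. We determine its cost for arbitrary sets, and we are not aware of an earlier iterated-logarithm bound for this problem. Related work extracts ultrametric subsets [17], computes majorizing measures [18], and sparsifies Gaussian suprema [19], without restricting attention to distance statistics.

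We use two existing techniques. The proof of Theorem 5.1 adapts the information-theoretic approach to Gaussian lower bounds of Liu [20] and, most closely, the Bayesian argument of Zadik [21]. The first step in the proof of Theorem 5.2 is Fernique's chaining with respect to the law of the maximizer (see [16]). The new ingredients are the reduction to $O(\log^*k)$ blocks of scales, the matching construction, and the comparison with arbitrary monotone objectives.

## 3 Preliminaries

**Notations.** The letters $c$ and $C$ denote positive universal constants that may change between occurrences, and all asymptotic notation hides only universal constants. We write $\log^*k$ for the number of applications of $\log_2$ needed to bring $k$ to at most $1$. Let $N_n\triangleq2^{2^n}$ and $y_+\triangleq\max\{y,0\}$.

**User Model.** Each item $i$ has a relevance $\mathsf{rel}(i)\in\mathbb R$ and a vector $\mathbf x_i$ in a Euclidean space of unrestricted finite dimension. Different items may have the same vector. Let $d(i,j)\triangleq\|\mathbf x_i-\mathbf x_j\|$. A *list* or *catalog* is a nonempty finite set of items, and $\mathsf{diam}$ denotes its largest distance.

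A user is a standard Gaussian vector $\mathbf g$, and her utility for $i$ is $u_i\triangleq\mathsf{rel}(i)+\langle\mathbf x_i,\mathbf g\rangle$. Every jointly Gaussian family of utilities has such a representation. Define
$$\mathsf{util}(S)\triangleq\mathbb E\max_{i\in S}u_i,\qquad W(S)\triangleq\mathbb E\max_{i\in S}\langle\mathbf x_i,\mathbf g\rangle,\qquad\mathsf{rel}(S)\triangleq\frac1{|S|}\sum_{i\in S}\mathsf{rel}(i).$$

**Recap of Three Diversity Objectives.** Over the pairs of distinct items of $S$, $\mathsf{ILD}(S)$ is the average of $d(i,j)$, $\mathsf{disp}(S)$ is its minimum, and $\mathsf{GILD}_\sigma(S)$ is the average of $\sqrt{2-2\exp(-d(i,j)^2/2\sigma^2)}$. All three are $0$ on singletons. Since $W(\{i,j\})=d(i,j)/\sqrt{2\pi}$, ILD is proportional to the average width of a pair from the list.

**Standard Facts.** We use the following.

- **(F1)** The expected maximum of $b$ centered Gaussian variables with standard deviation at most $\delta$ is at most $\delta\sqrt{2\ln b}$. If they are independent with standard deviation $\delta$, it is at least $c\,\delta\sqrt{\ln b}$. In particular, $W(S)\le\mathsf{diam}(S)\sqrt{2\ln|S|}$.
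- **(F2)** (Sudakov–Fernique; see [16].) If a bijection from $S$ to $S'$ decreases no distance, then $W(S)\le W(S')$.
- **(F3)** (Guo, Shamai, and Verdú [22].) Let $\mathbf X$ be a finitely supported random vector independent of $\mathbf g$, and let $\mathbf Y_\beta=\beta\mathbf X+\mathbf g$. Then $\mathrm{mmse}(\beta)\triangleq\mathbb E\|\mathbf X-\mathbb E[\mathbf X\mid\mathbf Y_\beta]\|^2$ is continuous and nonincreasing on $\beta\ge0$. The mutual information in nats is $I(\mathbf X;\mathbf Y_\beta)=\int_0^\beta a\,\mathrm{mmse}(a)\,da$.

## 4 Theoretical Comparison

Section 4.1 defines the objectives under comparison and their gap, Section 4.2 states our results, and Section 4.3 discusses their consequences. All proofs are given in Appendix A.

### 4.1 Our Methodology

An *objective* is a real-valued function of the vectors in a list. An *$r$-sample* of $S$ is a uniformly random ordered tuple of $\min\{r,|S|\}$ distinct items of $S$.

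**Definition 4.1.** Let $r\ge2$. For lists of equal size, write $S\preceq_rS'$ if their $r$-samples $(X_a)$ and $(X'_a)$ can be coupled so that $d(X_a,X_b)\le d(X'_a,X'_b)$ for all $a,b$. An objective $\mathsf f$ is *$r$-wise* if $S\preceq_rS'$ implies $\mathsf f(S)\le\mathsf f(S')$. It is *pairwise* if it is $2$-wise.

The relation $S\preceq_2S'$ says that the sorted distances of $S$ are entrywise at most those of $S'$. Thus ILD, dispersion, $\mathsf{GILD}_\sigma$, all quantiles and power means of the distances, and all nondecreasing functions of these are pairwise. The average of any monotone function of the distances within an $r$-tuple is $r$-wise, and the class grows with $r$. We impose no continuity or computability, and we allow arbitrary dependence on the list size.

For a catalog $\mathcal X$, let $\mathrm{OPT}_{\mathsf f,k}(\mathcal X)$ be the maximum of $\mathsf f$ over lists of *at most* $k$ items of $\mathcal X$.

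**Definition 4.2.** The *gap* of $\mathsf f$ at size $k$ is the infimum of all $\alpha\ge1$ such that, for every catalog $\mathcal X$,
$$\mathrm{OPT}_{\mathsf f,k}(\mathcal X)\le\mathrm{OPT}_{W,k}(\mathcal X)\le\alpha\cdot\mathrm{OPT}_{\mathsf f,k}(\mathcal X).$$
The gap is infinite if there is no such $\alpha$.

Taking $\mathcal X=S$ shows that an objective with finite gap is *sound*: $\mathsf f(S)\le W(S)$ whenever $|S|\le k$. An objective with gap $\alpha$ therefore serves two purposes. Its value certifies utility on every list, and its maximizer has a certified utility of at least $1/\alpha$ times the optimum.

### 4.2 Our Results

One might ask for more, namely an objective that approximates $W$ on *every* list. This is impossible for pairwise objectives.

**Claim 4.3.** *For every $k\ge8$, there are $k$-item lists $S\preceq_2S'$ with $W(S)\ge c\sqrt{\ln k}\cdot W(S')>0$.*

***Remark:*** The list $S'$ consists of two clusters of duplicates, the configuration for which ILD is criticized in [1]. Every pairwise objective rates it at least as highly as the much better list $S$. The diameter alone already estimates $W$ within $O(\sqrt{\log k})$, so no pairwise objective improves on it as a two-sided estimate.

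For the gap, the situation is very different. Our main result is the following.

**Theorem 4.4.** *For all integers $2\le r\le k$, the infimum of the gap at size $k$ over all $r$-wise objectives is*
$$\Theta(1+\log^*k-\log^*r).$$
*In particular, it is $\Theta(\log^*k)$ for pairwise objectives, and $\frac18\mathsf{RILD}$ attains this order.*

***Remark:*** No fixed order gives a bounded gap, and triples improve on pairs by at most a constant factor. On the other hand, an order as small as $\log\log\log k$ gives a bounded gap.

The upper bound follows from Section 5. For the lower bound, a single catalog defeats all $r$-wise objectives at once.

**Theorem 4.5.** *For all integers $r\ge2$ and $L\ge1$, there is a catalog $T$ with $\mathsf{diam}(T)\le1$ such that:*

1. *$\log^*|T|\le\log^*r+CL$ and $W(T)\ge cL$.*
2. *Every list $S\subseteq T$ satisfies $S\preceq_rS'$ for some list $S'$ with $W(S')\le C$.*

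***Remark:*** The list $S'$ is not drawn from $T$. It is a list of low utility whose statistics look at least as diverse as those of $S$. A sound objective must give $S'$ a low value, and monotonicity forces it to give $S$ a low value as well.

We next show that the existing objectives are far from this limit, however they are rescaled.

**Claim 4.6.** *Let $\phi$ be any function that is nondecreasing in its last argument. The gap at size $k$ is $\Omega(\sqrt{\log k})$ for the objective $\phi(|S|,\mathsf{ILD}(S))$. It is $\Omega(\log\log k)$ for the objectives $\phi(|S|,\mathsf{disp}(S))$ and $\sup_{\sigma>0}\phi(|S|,\sigma,\mathsf{GILD}_\sigma(S))$.*

***Remark:*** The bound for dispersion is the classical loss in Sudakov's inequality. The bound for GILD shows that choosing one bandwidth well is insufficient. Contributions from different scales must be added.

Finally, low-dimensional features help only through their iterated logarithm.

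**Corollary 4.7.** *Let $k,m\ge2$. If all lists and catalogs are restricted to $\mathbb R^m$, the infimum of the gap at size $k$ over pairwise objectives is $\Theta(\log^*\min\{k,m\})$.*

### 4.3 Lessons Learned

- **Pros of pairwise objectives:** Suitably weighted, the sorted distances of a well-chosen list certify the optimal utility up to $O(\log^*k)$.
- **Cons of pairwise objectives:** A low value does not imply low utility (Claim 4.3). Even the optimal value cannot track utility within a constant factor (Theorem 4.5).
- **Enhancing versus evaluating:** Our lower bounds concern the *values* of an objective. They do not say that the selected lists are poor. For example, let $S$ be the $k$ items selected by the greedy heuristic for dispersion, and let $t$ be the largest distance from a catalog item to $S$. Then $\mathsf{disp}(S)\ge t$, so $W(S)\ge ct\sqrt{\ln k}$ by (F1) and (F2). Every $k$-item list has width at most $W(S)+t\sqrt{2\ln k}$ by (F1). This standard argument shows that $S$ is a constant-factor approximation, although its dispersion value may not reveal its utility. The contrast supports the observation in [1] that dispersion is more useful for improving diversity than for measuring it.

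## 5 Rank-Weighted Intra-List Distance

For a list $S$, define the cumulative histogram
$$q_S(t)\triangleq\frac{|\{(i,j)\in S\times S:d(i,j)\le t\}|}{|S|^2},$$
which includes the pairs with $i=j$. This is also known as the correlation integral [23]. We define the *rank-weighted ILD* as
$$\mathsf{RILD}(S)\triangleq\int_0^\infty h(q_S(t))\,dt,\qquad h(q)\triangleq(1-q)\sqrt{\ln(e/q)}.$$
Equivalently, let $s=|S|$ and let $d_1\le\dots\le d_{\binom s2}$ be the sorted pairwise distances. Then
$$\mathsf{RILD}(S)=\sum_{\ell=1}^{\binom s2}\left[h\!\left(\frac{s+2\ell-2}{s^2}\right)-h\!\left(\frac{s+2\ell}{s^2}\right)\right]d_\ell.$$

The weights are positive because $h$ is strictly decreasing on $(0,1]$. Hence RILD is pairwise, continuous, and strictly increasing in every distance. It has no bandwidth, and it is computed by one sort of the distances. From the integral form,
$$\mathsf{RILD}(S)\ge\Bigl(1-\frac1s\Bigr)\max\bigl\{\mathsf{ILD}(S),\ \sqrt{\ln(es)}\,\mathsf{disp}(S)\bigr\}.\tag{1}$$

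We first show that RILD certifies utility, even when relevance varies between items.

**Theorem 5.1.** *For every list $S$ and arbitrary relevances,*
$$\mathsf{util}(S)\ge\mathsf{rel}(S)+\tfrac18\mathsf{RILD}(S).$$

***Remark:*** The right side has the usual form of average relevance plus a multiple of diversity. Setting the relevances to zero shows that $\frac18\mathsf{RILD}$ is sound.

Let $W_r(T)$ be the largest width of a sublist of $T$ with at most $r$ items. Note that $W_2(T)=\mathsf{diam}(T)/\sqrt{2\pi}$.

**Theorem 5.2.** *Let $2\le r\le k$ and $\lambda=C(1+\log^*k-\log^*r)$. For every list $T$ of at most $k$ items and arbitrary relevances,*
$$\mathsf{util}(T)\le\max_{\emptyset\ne S\subseteq T}\bigl\{\mathsf{rel}(S)+\lambda\,\mathsf{RILD}(S)\bigr\}+C\,W_r(T).$$

***Remark:*** Take $r=2$. Together, the two theorems show that the linear trade-off between relevance and RILD captures the optimal utility, up to a factor $O(\log^*k)$ in the trade-off parameter and an additive error of the order of the diameter.

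RILD is also essentially the best choice on each individual list.

**Theorem 5.3.** *For every list $S$, there is a list $S'$ with $S\preceq_2S'$ and $W(S')\le C(\mathsf{RILD}(S)+\mathsf{diam}(S))$. Consequently, every sound pairwise objective satisfies $\mathsf f(S)\le C(\mathsf{RILD}(S)+\mathsf{diam}(S))$.*

***Remark:*** The objective $\max\{\frac18\mathsf{RILD},\mathsf{diam}/\sqrt{2\pi}\}$ is itself sound and pairwise. It is therefore the largest such objective up to a constant factor.

### 5.1 Where the Iterated Logarithm Comes From

The width of a $k$-item list accumulates over about $\log\log k$ levels. Level $n$ concerns the radius at which the neighborhood of an item has probability $1/N_n$ of containing the user's favorite. These radii differ between items, and a histogram cannot tell which radius belongs to which item.

We therefore pass to a sublist whose items have the same rounded radii. On the levels from $a$ to $b$, there are only $2^{b^2}$ possible sequences of rounded radii. Keeping one sequence is harmless when $2^{b^2}$ is much smaller than $N_a$, so $b$ can be exponential in $a$. Thus $O(\log^*k)$ blocks cover all levels, and one block carries a corresponding share of the width. The catalog in Theorem 4.5 is a tree in which every internal node has its own scale, so no sublist can certify more than a constant number of levels.

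## 6 Conclusions

Under Gaussian utilities, the best monotone objective of pairwise distances tracks the optimal utility within $\Theta(\log^*k)$, and statistics of any fixed higher order have the same limit. A rank-weighted ILD attains this bound, whereas ILD, dispersion, and single-bandwidth GILD do not. Our lower bounds do not cover non-monotone objectives, or objectives that use the full distance matrix, such as spanning-tree weights and determinants. We have not studied the complexity of maximizing RILD or its empirical behavior. These questions and non-Gaussian utilities remain for future work.

## A Omitted Proofs in Sections 4 and 5

### A.1 Two Constructions

All vectors denoted $\mathbf e$ below are orthonormal.

**Residue lists.** Fix a size $s$ and finitely many *levels* $j$, each with a scale $t_j\ge0$ and an integer modulus $M_j\ge2$. The *residue list* has items $a\in\{0,\dots,s-1\}$ with vectors $\sum_jt_j\mathbf e_{j,\,a\bmod M_j}$. It has the following properties.

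- **(R1)** If $a\not\equiv b\pmod{M_j}$, then $d(a,b)\ge t_j$.
- **(R2)** Each item is congruent modulo $M_j$ to at most $(s-1)/M_j$ others. Thus two random distinct items are congruent with probability at most $1/M_j$, and never if $s\le M_j$.
- **(R3)** Its width is at most $\sum_jt_j\sqrt{2\ln M_j}$, by (F1).

**Tree catalogs.** Consider a rooted tree with all leaves at depth $L$, in which each internal node $v$ has $b_v$ children and a scale $\delta_v$. The items are the leaves. The vector of a leaf is the sum of $\delta_v\mathbf e_w$ over the edges from a parent $v$ to a child $w$ on its root path.

Starting at the root, repeatedly move to the child $w$ that maximizes $\langle\mathbf e_w,\mathbf g\rangle$. Each step examines fresh independent coordinates. By (F1), the catalog $T$ satisfies
$$W(T)\ge cL\cdot\min_v\delta_v\sqrt{\ln b_v}.\tag{2}$$

### A.2 Lower Bounds

**Proof of Claim 4.3.** Let $S$ consist of $\lfloor k/4\rfloor$ orthonormal vectors and copies of $\mathbf 0$. At most half of its distances are nonzero, and all are at most $\sqrt2$. Let $S'$ be the $k$-item residue list with one level, of scale $\sqrt2$ and modulus $2$. At least half of its distances are at least $\sqrt2$, so $S\preceq_2S'$. By (F1), $W(S)\ge c\sqrt{\ln k}$, whereas $W(S')$ is a positive constant. ∎

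**Proof of Theorem 4.5.** *Step 1: The catalog.* Define
$$b_0=3,\qquad b_i=b_{i-1}^{\,4^ir},\qquad Q_i=1+b_1+\dots+b_i.$$
Then $b_1=81^r$ and $Q_i\le2b_i$. Grow a tree of depth $L$ in breadth-first order, numbering its nodes $1,2,\dots$ and giving the internal node $i$ exactly $b_i$ children. Let $1,\dots,p$ be the internal nodes. Set $\delta_i=(\ln b_i)^{-1/2}$ for $i\le p$ and $\delta_i=0$ for $i>p$. Let $T$ be the resulting tree catalog. By (2), $W(T)\ge cL$.

Let $p_\ell$ be the number of nodes at depth at most $\ell$. Then $p_1=1+81^r$, and for $1\le\ell<L$ we have $p_{\ell+1}=Q_{p_\ell}\le2b_{p_\ell}$. Since $\ln b_i=r^i2^{i(i+1)}\ln3$ and $p_\ell\ge r$, we get $\log^*p_{\ell+1}\le\log^*p_\ell+C$. This proves part 1.

Write $T_i$ for the leaves in the subtree of node $i$. Because $\delta_{i+1}\le\delta_i/2$,
$$\mathsf{diam}(T_i)\le\Bigl(2\sum_{j\ge i}\delta_j^2\Bigr)^{1/2}\le2\delta_i.$$
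In particular, $\mathsf{diam}(T)\le2\delta_1\le1$. For $i\le p$, the subtrees of nodes $i,\dots,Q_{i-1}$ partition $T$. Consequently,
$$T\setminus T_i\text{ splits into at most }Q_{i-1}\text{ sets of diameter at most }2\delta_{i+1}.\tag{3}$$

*Step 2: Large clusters in a list.* Fix $S\subseteq T$ with $s=|S|$. If $s<4r$, take $S'=S$; its width is at most $2\delta_1\sqrt{2\ln(4r)}\le C$. Assume now that $s\ge4r$.

The nodes $i$ with $|S\cap T_i|>s/2$ form a path from the root. Let $v$ be its last node, which is internal. We obtain the following subsets of $S$.

- $H=S\cap T_v$ has more than $s/2$ items and diameter at most $2\delta_v$.
- Some child of $v$ gives a set $K_v\subseteq H$ with $|K_v|\ge s/(2b_v)$ and diameter at most $2\delta_{v+1}$.
- For $v<i\le p$, at least $s/2$ items lie outside $T_i$. By (3), there is a set $K_i\subseteq S$ with $|K_i|\ge s/(2Q_{i-1})$ and diameter at most $2\delta_{i+1}$.

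*Step 3: The list $S'$.* Let $S'$ be the residue list of size $s$ with the following levels.

| Level | Scale | Modulus |
|---|---|---|
| $0$ | $2\delta_1$ | $M_0=4^{r+1}r^2$ |
| $v$ | $2\delta_v$ | $M_v=b_v^4$ |
| $i$, for $v<i\le p$ | $2\delta_i$ | $M_i=2^ir^2(4Q_{i-1})^r$ |

We have $\ln M_0\le C\ln b_1$ and $\ln M_v=4\ln b_v$. For $i>v$, we have $\ln M_i\le Cr\ln b_{i-1}=C4^{-i}\ln b_i$. Thus (R3) gives $W(S')\le C+C\sum_i2^{-i}\le C$.

*Step 4: The coupling.* Let $X$ and $X'$ be $r$-samples of $S$ and $S'$. A *collision at level $i$* is a pair of entries of $X'$ that are congruent modulo $M_i$. If there is no collision at any level, every distance in $X'$ is at least $2\delta_1\ge\mathsf{diam}(S)$, so $X'$ dominates every outcome of $X$.

Otherwise, assign $X'$ a *type* $\theta$ according to the largest level with a collision. To each type we attach an event $A_\theta$ for $X$.

- **Type $0$.** All distances in $X'$ are at least $2\delta_v$. Let $A_0$ be the event that all entries of $X$ lie in $H$.
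- **Type $(v,J)$.** The largest such level is $v$, and $J$ is the set of positions involved in collisions at that level. All distances in $X'$ are at least $2\delta_{v+1}$, and they are at least $2\delta_v$ unless both positions belong to $J$. Let $A_{v,J}$ be the event that all entries of $X$ lie in $H$ and those with positions in $J$ lie in $K_v$.
- **Type $i>v$.** All distances in $X'$ are at least $2\delta_{i+1}$. Let $A_i$ be the event that all entries of $X$ lie in $K_i$.

In each case, every outcome of $X'$ of type $\theta$ dominates every outcome of $X$ in $A_\theta$. It suffices to prove that
$$\sum_{\theta:\ \Pr[\theta]>0}\frac{\Pr[\theta]}{\Pr[A_\theta]}\le1.\tag{4}$$
Indeed, when $X'$ has type $\theta$, draw $X$ from its law conditioned on $A_\theta$. By (4), the total mass assigned to any outcome of $X$ is at most its probability. Assign the remaining mass to the event that $X'$ has no collision. This gives the required coupling.

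To prove (4), note that if $K\subseteq S$ has at least $2r$ items, each entry of $X$ lies in $K$ with probability at least $|K|/(2s)$, conditionally on the earlier entries. We have $|H|\ge2r$. A collision at level $v$ is possible only if $s>M_v\ge4rb_v$, in which case $|K_v|\ge2r$. Similarly, a collision at level $i>v$ requires $s>M_i\ge4rQ_{i-1}$, in which case $|K_i|\ge2r$. Hence, for types of positive probability,
$$\Pr[A_0]\ge4^{-r},\qquad\Pr[A_{v,J}]\ge4^{-r}b_v^{-|J|},\qquad\Pr[A_i]\ge(4Q_{i-1})^{-r}.$$
By (R2), a collision at level $i$ has probability at most $r^2/M_i$. Type $0$ therefore contributes at most $\frac14$ to (4), and the types $i>v$ contribute at most $\sum_{i\ge2}2^{-i}=\frac12$.

For type $(v,J)$, at least half of the positions in $J$ hold an entry congruent modulo $M_v$ to an earlier entry. Conditionally on the earlier entries, this happens at a given position with probability at most $r(s/M_v)/(s-r)\le2r/M_v$. A union bound over subsets of $J$ gives
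$$\Pr[(v,J)]\le2^{|J|}(2r/M_v)^{|J|/2}.$$
There are at most $r^j$ sets $J$ of size $j$. Since $(2r)^{3/2}\le4^r$ and $b_v\ge81^r$, these types contribute at most
$$4^r\sum_{j\ge2}\left(\frac{(2r)^{3/2}}{b_v}\right)^j\le4^r\sum_{j\ge2}20^{-rj}\le\frac14.$$
This proves (4), and hence $S\preceq_rS'$. ∎

**Proof of Claim 4.6.** We may assume that the objective is sound and that $k$ is large. For each statistic, we give a catalog $T$ of at most $k$ items with large width. For each $S\subseteq T$ (and each $\sigma$), we then give a list $S'$ of the same size and of width $O(1)$ whose statistic is at least that of $S$. Soundness implies that the objective is $O(1)$ on all sublists of $T$. Let $s=|S|$. For $s\le3$ we can take $S'=S$, so assume $s\ge4$. Every $S'$ below is a residue list with one level.

*ILD.* Let $T$ consist of $k$ orthonormal vectors, so $W(T)\ge c\sqrt{\ln k}$ and $\mathsf{ILD}(S)=\sqrt2$. Use scale $2\sqrt2$ and modulus $2$.

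*Dispersion.* Let $T$ be the tree catalog of depth $L$ in which nodes at depth $n-1$ have $N_n$ children and scale $2^{-n/2}$. Since $|T|\le N_{L+1}$, we can take $L=\Theta(\log\log k)$, and $W(T)\ge cL$ by (2). There are at most $N_{n+1}$ subtrees rooted at depth $n$, each of diameter at most $\sqrt2\cdot2^{-n/2}$. It follows that, for every integer $M\ge2$,
$$T\text{ splits into at most }M\text{ sets of diameter at most }3/\sqrt{\ln M}.\tag{5}$$
Taking $M=s-1$ gives $\mathsf{disp}(S)\le3/\sqrt{\ln(s-1)}$. Use this scale and modulus $s$.

*GILD.* Use the same $T$, whose diameter is at most $\sqrt2$. Put $K(t)=e^{-t^2/2\sigma^2}$.

If $\sigma>1$, use scale $2$ and modulus $10$. With $y=K(\sqrt2)\ge1/e$, we have
$$\mathsf{GILD}_\sigma(S')\ge0.9\sqrt{2-2y^2}\ge\sqrt{2-2y}\ge\mathsf{GILD}_\sigma(S).$$

Suppose $\sigma\le1$, and let $\kappa=1-\sqrt{1-K}$, so that $K/2\le\kappa\le K$. It suffices to make the average of $\kappa$ over the pairs of $S'$ at most its average over the pairs of $S$. Set
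$$M=\min\{\lceil e^{1/\sigma}\rceil,\lfloor s/2\rfloor\},\qquad t=3/\sqrt{\ln M}.$$
By (5) and convexity, a fraction at least $(s/M-1)/(s-1)\ge1/(2M)$ of the pairs of $S$ have distance at most $t$. The average of $\kappa$ on $S$ is thus at least $K(t)/(4M)$.

Use the scale $t'=(t^2+2\sigma^2\ln(8M))^{1/2}$, for which $K(t')=K(t)/(8M)$. Use the modulus $M'=s$ if $M=\lfloor s/2\rfloor$, and $M'=\lceil8M/K(t)\rceil$ otherwise. By (R1) and (R2), the average of $\kappa$ on $S'$ is at most $K(t)/(4M)$.

Since $\ln M\le2/\sigma$, we have $t'=O(1/\sqrt{\ln M})$. Also, $\ln M'=O(\ln M)$. This is clear in the first case, and in the second case $1/\sigma\le\ln M$ gives $1/K(t)\le M^{9/2}$. By (R3), $W(S')=O(1)$. ∎

### A.3 Properties of RILD

**Proof of Theorem 5.1.** Write $\Delta=\mathsf{util}(S)-\mathsf{rel}(S)$ and $q=q_S$. We may assume that the vectors are not all equal. Define
$$w(t)=\sqrt{\tfrac12\Bigl(\ln\frac1{4q(t)}\Bigr)_+}.$$
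Then $h(q(t))\le\sqrt{\ln(4e)}\,(1-q(t))+\sqrt2\,w(t)$. We bound the two integrals separately.

Let $J$ and $J_0$ be independent uniform items of $S$, independent of $\mathbf g$. We have
$$\mathsf{util}(S)\ge\mathbb E\max\{u_J,u_{J_0}\}=\mathsf{rel}(S)+\tfrac12\mathbb E|u_J-u_{J_0}|\ge\mathsf{rel}(S)+\frac{\mathbb E\,d(J,J_0)}{\sqrt{2\pi}}.$$
Therefore,
$$\int_0^\infty(1-q(t))\,dt\le\sqrt{2\pi}\,\Delta.\tag{6}$$

Apply (F3) to $\mathbf X=\mathbf x_J$, and abbreviate $I(\beta)=I(\mathbf X;\mathbf Y_\beta)$. Consider
$$V(\beta)=\mathbb E\max_{i\in S}\Bigl\{u_i-\frac\beta2\|\mathbf x_i-\mathbf x_J\|^2\Bigr\}.$$
We have $V(0)=\mathsf{util}(S)$, and choosing $i=J$ gives $V(\beta)\ge\mathsf{rel}(S)$. The maximizer $i_\beta$, with ties broken by index, also maximizes $\mathsf{rel}(i)+\langle\mathbf x_i,\mathbf Y_\beta\rangle-\frac\beta2\|\mathbf x_i\|^2$. It is thus a function of $\mathbf Y_\beta$, which implies $\mathbb E\|\mathbf x_{i_\beta}-\mathbf x_J\|^2\ge\mathrm{mmse}(\beta)$. The maximum inside $V$ is piecewise linear in $\beta$, with slope $-\frac12\|\mathbf x_{i_\beta}-\mathbf x_J\|^2$ almost everywhere. Integrating yields
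$$\int_0^\infty\mathrm{mmse}(\beta)\,d\beta\le2\Delta.\tag{7}$$

Draw $J'$ from the posterior of $J$ given $\mathbf Y_\beta$, conditionally independently of $J$. Then $J'$ is uniform, $\mathbb E\,d(J,J')^2=2\,\mathrm{mmse}(\beta)$, and $I(J;J')\le I(\beta)$. The event $\{d(J,J')\le t\}$ has probability $q(t)$ under the product of the marginals. The data-processing inequality for this event gives
$$\Pr[d(J,J')\le t]\cdot\ln\frac1{q(t)}\le I(\beta)+\ln2.$$
If $w(t)>\sqrt{I(\beta)}$, this probability is at most $\frac12$, and so $\mathrm{mmse}(\beta)\ge t^2/4$. Let $\rho(y)$ be the length of the interval $\{t\ge0:w(t)>y\}$. We have shown that
$$\rho\bigl(\sqrt{I(\beta)}\bigr)\le2\sqrt{\mathrm{mmse}(\beta)}.$$
By (7), $\mathrm{mmse}(\beta)\to0$. As $\rho$ is nonincreasing, $\rho(y)=0$ for $y\ge\sup_\beta\sqrt{I(\beta)}$.

By (F3), $I(\beta)\ge\beta^2\mathrm{mmse}(\beta)/2$, and hence
$$\frac d{d\beta}\sqrt{I(\beta)}=\frac{\beta\,\mathrm{mmse}(\beta)}{2\sqrt{I(\beta)}}\le\sqrt{\mathrm{mmse}(\beta)/2}.$$
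Substituting $y=\sqrt{I(\beta)}$ and using (7), we obtain
$$\int_0^\infty w(t)\,dt=\int_0^\infty\rho(y)\,dy\le\sqrt2\int_0^\infty\mathrm{mmse}(\beta)\,d\beta\le2\sqrt2\,\Delta.$$
Together with (6), this gives $\mathsf{RILD}(S)\le\bigl(\sqrt{2\pi\ln(4e)}+4\bigr)\Delta\le8\Delta$. ∎

**Proof of Theorem 5.2.** Let $D=\mathsf{diam}(T)$. The case $D=0$ is trivial, so assume $D>0$; note that $D\le\sqrt{2\pi}\,W_r(T)$. Let $n_0$ be the largest $n\ge32$ with $N_n^2\le r$, or $32$ if there is none. By the definition of $W_r$ in the first case and by (F1) in the second,
$$W(R)\le C\,W_r(T)\quad\text{for all nonempty }R\subseteq T\text{ with }|R|\le N_{n_0}^2.\tag{8}$$
Let $n_1$ be the least $n\ge0$ with $N_n\ge k$. If $n_1\le n_0$, then (8) gives $\mathsf{util}(T)\le\max_i\mathsf{rel}(i)+CW_r(T)$, and a singleton $S$ suffices. Assume $n_1>n_0$.

*Step 1: Chaining.* Let $\tau$ be the item of $T$ that maximizes $u_i$, with ties broken by index, and let $\mu$ be its law. Define
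$$\rho_n(i)=\min\bigl\{t\ge0:\mu(\{j:d(i,j)\le t\})\ge1/N_n\bigr\}.$$
These radii are at most $D$ and nonincreasing in $n$, and
$$\mu(\{j:d(i,j)<\rho_n(i)\})<1/N_n.\tag{9}$$

For $n_0\le n<n_1$, let $R_n$ be the set of values of $N_n^2$ independent draws from $\mu$, independent of $\mathbf g$. Let $R_{n_1}=T$. Let $\tau_n$ be a nearest item to $\tau$ in $R_n$, so $\mathbf x_{\tau_{n_1}}=\mathbf x_\tau$. For $n<n_1$, the set $R_n$ misses the closed ball of radius $\rho_n(\tau)$ around $\tau$ with probability at most $e^{-N_n}$. Therefore, for $n_0\le n<n_1$,
$$\mathbb E\,d(\tau_n,\tau_{n+1})\le2\,\mathbb E\rho_n(\tau)+2De^{-N_n}.$$
Put $\gamma_n=5\cdot2^{n/2}$. Pointwise,
$$\langle\mathbf x_{\tau_{n+1}}-\mathbf x_{\tau_n},\mathbf g\rangle\le\gamma_nd(\tau_n,\tau_{n+1})+\sum_{i\in R_n,\,j\in R_{n+1}}\bigl(\langle\mathbf x_j-\mathbf x_i,\mathbf g\rangle-\gamma_nd(i,j)\bigr)_+.$$
The sum has at most $N_n^6$ terms. Given the sets $R_n$, each term has expectation at most $De^{-\gamma_n^2/2}\le DN_n^{-12}$. Moreover, $\mathbb E\langle\mathbf x_{\tau_{n_0}},\mathbf g\rangle\le\mathbb E\,W(R_{n_0})\le CW_r(T)$ by (8).

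Let $t_n(i)$ be $\rho_n(i)$ rounded down to a multiple of $4^{-n}D$. Sum the preceding bounds over $n$. All error terms, including those from rounding, total $O(D)$, so
$$\mathsf{util}(T)\le\mathbb E_{i\sim\mu}\Bigl[\mathsf{rel}(i)+10\sum_{n=n_0}^{n_1-1}2^{n/2}t_n(i)\Bigr]+C\,W_r(T).\tag{10}$$

*Step 2: Blocks.* Set $a_1=n_0$ and $a_{j+1}=\lfloor2^{a_j/4}\rfloor$. Let $\mathcal I_1,\dots,\mathcal I_B$ be the nonempty sets of integers of the form $[a_j,a_{j+1})\cap[n_0,n_1)$. Since $a_j\ge32$, we have $a_{j+1}\ge4a_j$, and hence $a_{j+2}\ge2^{a_j}$. Also, $a_B<n_1\le k$ and $r<N_{n_0+1}^2$. It follows that
$$B\le C(1+\log^*k-\log^*r).$$
Call $(t_n(i))_{n\in\mathcal I_j}$ the *$j$-profile* of $i$, and put $V_j(i)=\sum_{n\in\mathcal I_j}2^{n/2}t_n(i)$. With $b=a_{j+1}$, the number of $j$-profiles is at most $\prod_{n<b}(4^n+1)\le2^{b^2}$. Moreover, $V_j(i)\le2^{b^2}D$.

*Step 3: A common profile yields a list with large RILD.* Suppose that all items of $A\subseteq T$ have the same $j$-profile $(t_n)$, and that $\mu(A)\ge N_{a_j}^{-1/2}$. Let $V$ be their common value of $V_j$. We show that some list $S\subseteq A$ satisfies
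$$\mathsf{RILD}(S)\ge V/35.\tag{11}$$
This is trivial if $V=0$. Otherwise, let $n^*$ be the largest $n\in\mathcal I_j$ with $t_n>0$. Draw $s=N_{n^*}^{1/8}$ items independently from $\mu$ conditioned on $A$.

By (9), two draws are at distance less than $t_n$ with probability at most $N_{a_j}^{1/2}/N_n\le N_n^{-1/2}$. By Markov's inequality, the fraction of such pairs exceeds $N_n^{-1/4}$ with probability at most $N_n^{-1/4}$. These probabilities sum to less than $1$, so we can fix an outcome in which the fraction is at most $N_n^{-1/4}$ for all $n\in\mathcal I_j$.

For $n=n^*$, this fraction is at most $s^{-2}$, so there is no such pair. The draws are thus distinct and form a list $S$ of size $s$. If $t<t_n$, then $n\le n^*$ and
$$q_S(t)\le\frac1s+N_n^{-1/4}\le2N_n^{-1/8}\le N_n^{-1/16}.$$
Hence $h(q_S(t))\ge2^{n/2}/10$. A geometric sum now gives
$$V=\int_0^\infty\sum_{n:\,t_n>t}2^{n/2}\,dt\le3.5\int_0^\infty10\,h(q_S(t))\,dt,$$
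which is (11).

*Step 4: Averaging.* Let
$$\Lambda=\max_{\emptyset\ne S\subseteq T}\{\mathsf{rel}(S)+350B\cdot\mathsf{RILD}(S)\}.$$
Singletons show that $\mathsf{rel}(i)\le\Lambda$ for every $i$. Fix $j$, and write $a=a_j$ and $b=a_{j+1}$. Define
$$Z_j=\{i\in T:\mathsf{rel}(i)+10B\,V_j(i)>\Lambda\}.$$
The items of $Z_j$ with any one $j$-profile have $\mu$-measure less than $N_a^{-1/2}$. Otherwise, (11) would give a list of such items with $\mathsf{rel}(S)+350B\cdot\mathsf{RILD}(S)>\Lambda$. Hence $\mu(Z_j)\le2^{b^2}N_a^{-1/2}$. Using $b^2\le2^{a/2}$ and $a\ge32$,
$$\mathbb E_{i\sim\mu}[\mathsf{rel}(i)+10B\,V_j(i)]\le\Lambda+10BD\cdot2^{2b^2}N_a^{-1/2}\le\Lambda+10BD\cdot2^{-a}.$$
Averaging over $j=1,\dots,B$ shows that the expectation in (10) is at most $\Lambda+D$. The bound on $B$ from Step 2 completes the proof. ∎

**Proof of Theorem 5.3.** Assume $s=|S|\ge2$. Let $\bar q(t)$ be the fraction of pairs of distinct items of $S$ at distance at most $t$. Set $t_0=\mathsf{diam}(S)$. For $n\ge0$, set
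$$t_{n+1}=\begin{cases}\min\{t\ge0:\bar q(t)\ge1/N_n\}&\text{if }N_n<s,\\0&\text{otherwise.}\end{cases}$$
Let $S'$ be the residue list of size $s$ with scales $t_n$ and moduli $N_n$.

Fix $0\le t<t_0$, and let $n$ be the largest index with $t_n>t$. By (R1), two items of $S'$ at distance at most $t$ must be congruent modulo $N_n$. If $N_n\ge s$, there is no such pair. Otherwise, their fraction is at most $1/N_n\le\bar q(t_{n+1})\le\bar q(t)$. Since $\bar q(t)=1$ for $t\ge t_0$, we conclude that $S\preceq_2S'$.

If $n\ge1$ and $t<t_{n+1}$, then $q_S(t)\le1/s+\bar q(t)\le2/N_n\le N_n^{-1/2}$, so $h(q_S(t))\ge c\,2^{(n+1)/2}$. The geometric sum used for (11) gives $\sum_{n\ge2}2^{n/2}t_n\le C\,\mathsf{RILD}(S)$. Since $t_1\le t_0$, (R3) yields $W(S')\le C(\mathsf{RILD}(S)+\mathsf{diam}(S))$. Finally, a sound pairwise objective satisfies $\mathsf f(S)\le\mathsf f(S')\le W(S')$. ∎

### A.4 The Main Theorem

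**Proof of Theorem 4.4.** For the upper bound, let $\mathsf f_r(S)$ be the larger of $\frac18\mathsf{RILD}(S)$ and the expected width of an $r$-sample of $S$. This objective is $r$-wise by (F2) and because $\preceq_r$ implies $\preceq_2$. It is sound by Theorem 5.1. Also, $\mathsf f_r(R)\ge W(R)$ whenever $|R|\le r$. Apply Theorem 5.2, with zero relevances, to a list $T$ attaining $\mathrm{OPT}_{W,k}(\mathcal X)$. We obtain
$$\mathrm{OPT}_{W,k}(\mathcal X)\le(8\lambda+C)\,\mathrm{OPT}_{\mathsf f_r,k}(\mathcal X).$$
For $r=2$, apply (1) to a farthest pair. It gives $W_2(T)\le\max_{S\subseteq T}\mathsf{RILD}(S)$, so $\frac18\mathsf{RILD}$ alone suffices.

For the lower bound, every gap is at least $1$, so we may assume that $\log^*k-\log^*r$ exceeds a large constant. Choose $L=\Theta(\log^*k-\log^*r)$ such that the catalog $T$ of Theorem 4.5 has at most $k$ items. Let $\mathsf f$ be an $r$-wise objective with finite gap. It is sound, so every $S\subseteq T$ satisfies
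$$\mathsf f(S)\le\mathsf f(S')\le W(S')\le C.$$
Since $\mathrm{OPT}_{W,k}(T)=W(T)\ge cL$, the gap is $\Omega(L)$. ∎

**Proof of Corollary 4.7.** For the lower bound, repeat the preceding argument with $r=2$ and $|T|\le\min\{k,m\}$. The catalog $T$ and every list $S'$ have at most $m$ items, so they embed isometrically in $\mathbb R^m$. Their widths are unchanged by (F2).

For the upper bound, let $T$ be a list of at most $k$ items in $\mathbb R^m$ with diameter $D>0$. A maximal $(D/\sqrt m)$-separated sublist $T'$ has at most $\min\{k,(1+2\sqrt m)^m\}$ items, by a volume comparison. Moreover,
$$W(T)\le W(T')+\frac D{\sqrt m}\,\mathbb E\|\mathbf g\|\le W(T')+D.$$
Apply Theorem 5.2 to $T'$ with $r=2$ and zero relevances, and bound $D$ by twice the RILD of a farthest pair of $T$. This gives $W(T)\le C\log^*\min\{k,m\}\cdot\max_{S\subseteq T}\mathsf{RILD}(S)$. Soundness follows from Theorem 5.1. ∎

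## References

[1] N. Ohsaka and R. Togashi. A critical reexamination of intra-list distance and dispersion. *SIGIR*, 2023.

[2] B. Smyth and P. McClave. Similarity vs. diversity. *ICCBR*, 2001.

[3] C.-N. Ziegler, S. M. McNee, J. A. Konstan, and G. Lausen. Improving recommendation lists through topic diversification. *WWW*, 2005.

[4] S. S. Ravi, D. J. Rosenkrantz, and G. K. Tayi. Heuristic and special case algorithms for dispersion problems. *Operations Research* 42(2), 1994.

[5] S. Gollapudi and A. Sharma. An axiomatic approach for result diversification. *WWW*, 2009.

[6] M. Mironov and L. Prokhorenkova. Measuring diversity: Axioms and challenges. *ICML*, 2025.

[7] D. Ban, Y. Roh, J. Shun, and V. Lakshman. Geometric kernel diversity: An axiomatic diversity measure in Euclidean space. arXiv:2610.19570, 2026.

[8] C. Su, A. Wegmann, E. Ploeger, and D. Nguyen. Measuring data diversity with embeddings: A taxonomy and benchmark for diversity measures. arXiv:2610.24888, 2026.

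[9] R. Price and P. R. Messinger. Optimal recommendation sets: Covering uncertainty over user preferences. *AAAI*, 2005.

[10] K. Peng, M. Raghavan, E. Pierson, J. Kleinberg, and N. Garg. Reconciling the accuracy-diversity trade-off in recommendations. arXiv:2307.15142, 2023.

[11] J. Kleinberg and M. Raghu. Team performance with test scores. *ACM Transactions on Economics and Computation* 6, 2018.

[12] A. Mehta, U. Nadav, A. Psomas, and A. Rubinstein. Hitting the high notes: Subset selection for maximizing expected order statistics. *NeurIPS*, 2020.

[13] J. Kahn, J. H. Kim, L. Lovász, and V. H. Vu. The cover time, the blanket time, and the Matthews bound. *FOCS*, 2000.

[14] X. Fernique. Régularité des trajectoires des fonctions aléatoires gaussiennes. *Lecture Notes in Mathematics* 480, 1975.

[15] M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica* 159, 1987.

[16] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, 2nd edition. Springer, 2021.

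[17] M. Mendel and A. Naor. Ultrametric skeletons. *PNAS* 110, 2013.

[18] S. Borst, D. Dadush, N. Olver, and M. Sinha. Majorizing measures for the optimizer. *ITCS*, 2021.

[19] A. De, S. Nadimpalli, R. O'Donnell, and R. A. Servedio. Sparsifying suprema of Gaussian processes. arXiv:2411.14664, 2024.

[20] J. Liu. Simple and sharp generalization bounds via lifting. Preprint, 2025.

[21] I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint, 2026.

[22] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* 51(4), 2005.

[23] P. Grassberger and I. Procaccia. Characterization of strange attractors. *Physical Review Letters* 50, 1983.
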